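\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}

\title{Evolutionary stability with many actions on undirected dynamic community networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the replicator equation for matrix games with positive rewards on connected undirected community networks, whose densities evolve through action-independent migration. Govaert, Zino and Tegling established local and global stability results for evolutionarily stable states with two actions, and left the case of more actions open. We prove that the local result holds for any number of actions if the populated network remains uniformly connected. The global result does not extend in general. An interior evolutionarily stable state attracts all interior trajectories when an explicit index of degree irregularity is asymptotically below a threshold set by the game, and this criterion is optimal up to an absolute constant. Indeed, for every positive density vector with unequal degrees, and every smooth migration that keeps it stationary, some four-action game with an interior evolutionarily stable state has an attracting periodic orbit. With a suitably chosen environmental feedback, three actions suffice.
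\end{abstract}

\section{Introduction}

A basic theorem of evolutionary game theory connects a static notion to a learning process. In a fully mixed population, an evolutionarily stable state (ESS) of a matrix game is locally asymptotically stable under the replicator equation, and an interior ESS attracts all interior trajectories~\cite{HS}. Real populations, however, are divided into communities that interact with different intensities and exchange members.

Como, Fagnani and Zino~\cite{CFZ} formulated imitation dynamics on community networks of fixed densities. They proved global convergence for potential games on connected undirected networks. Govaert, Zino and Tegling~\cite{GZT} coupled the replicator equation on such networks with a migration process. Their Theorem~2 recovers both parts of the classical theorem for symmetric interactions and \emph{two} actions, and their Remark~3 poses the extension to more actions as an open problem. With two actions, the network changes the speed of the population state but not its direction. With three or more it changes the direction as well, and a matrix game need not have a potential.

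Here, we address both parts of this problem, for connected undirected networks and positive rewards.
\begin{enumerate}
\item Every ESS, interior or not, is locally asymptotically stable for any number of actions, provided migration keeps the network uniformly connected (Theorem~\ref{thm:local}).
\item We define an irregularity index $\chi$ of the network, which vanishes exactly when all communities have the same weighted degree, and a margin $\mu>0$ for each game with an interior ESS. Interior trajectories converge to the ESS if $\limsup_{t\to\infty}\chi<4\mu$, whether or not the densities converge (Theorem~\ref{thm:global}).
\item Whenever $\chi>0$ at a positive stationary density, some game with an interior ESS and $\mu\ge c_*\chi$ has an attracting periodic orbit, where $c_*>0$ is an absolute constant. Four actions suffice for any smooth migration, including none, and three suffice for a suitable feedback (Theorem~\ref{thm:cycle}).
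\end{enumerate}
At stationary densities, the global part of the classical theorem therefore holds for all games if and only if the network is regular.

Our Lyapunov functions are built from the classical relative entropy~\cite{HS}. The idea of summing such a function over patches goes back to work on Lotka--Volterra systems with diffusion~\cite{Hastings}. The periodic orbits are obtained by perturbing zero-sum games, whose Hamiltonian structure is described in~\cite{AL}; see~\cite{YCS} for four actions. In a different model, Masuda~\cite{Masuda} found that heterogeneous adaptation rates suppress oscillations. In ours, heterogeneous degrees can create them.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:results} contains the theorems and their proofs. Section~\ref{sec:cases} applies them to two networks, and Section~\ref{sec:conclusion} lists the questions that remain.

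\textit{Notation:} We write $\one$ for the all-ones vector, $\|\cdot\|$ for the Euclidean and spectral norms, and $\circ$ for the entrywise product. Inequalities between vectors are entrywise. A matrix is Hurwitz if all its eigenvalues have negative real part.

\section{Model}\label{sec:model}

The model is that of~\cite{GZT}. We add the two quantities $\mu$ and $\chi$.

\subsection{Population game}

Let $\A$ be a finite action set and $\Y$ the probability simplex over it. At the population state $y\in\Y$, the rewards are $r(y)=Ay$. All payoff matrices $A$ have positive entries.

\begin{definition}
A state $\hat y\in\Y$ is an ESS if $(\hat y-y)\cdot Ay>0$ for all $y\ne\hat y$ in a neighborhood of $\hat y$ in $\Y$.
\end{definition}

We put $\hat r=\hat y\cdot A\hat y$, $\xi=y-\hat y$, and
\[
V(y)=\sum_{i:\hat y_i>0}\hat y_i\log(\hat y_i/y_i).
\]
Pinsker's inequality gives $V(y)\ge\|\xi\|^2/2$. An ESS is a Nash equilibrium: $r_i(\hat y)\le\hat r$, with equality if $\hat y_i>0$.

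If $\hat y$ is interior, then $r(y)-\hat r\one=A\xi$. By homogeneity, there is $\alpha>0$ such that $(\hat y-y)\cdot Ay=-\xi\cdot A\xi\ge\alpha\|\xi\|^2$ on all of $\Y$. In this case we define the \emph{margin}
\begin{equation}\label{eq:mu}
\mu(A)=\inf_{y\ne\hat y}\frac{(\hat y-y)\cdot Ay}{\sum_i (r_i(y)-\hat r)^2/(\hat y_i r_i(y))}.
\end{equation}
It is positive because the denominator is $O(\|\xi\|^2)$.

\subsection{Community network}

Let $\mathcal H$ be a finite set of communities, and let $x_{ih}$ be the mass of $i$-players in community $h$. The set $\X$ of system states consists of the non-negative matrices $x$ with total mass one. The population state and the community densities are $y_i=\sum_hx_{ih}$ and $\eta_h=\sum_ix_{ih}$. The interaction matrix $W$ satisfies the following throughout.

\begin{assumption}\label{as:W}
$W$ is symmetric, non-negative and irreducible, and its diagonal is positive.
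\end{assumption}

For $\eta>0$ and $f,f'\in\mathbb R^{\mathcal H}$, let
\[
\langle f,f'\rangle=\sum_h\eta_hf_hf'_h,\qquad (Tf)_h=\sum_kW_{hk}\eta_kf_k.
\]
The operator $T$ is self-adjoint for this inner product. The \emph{degree} vector is $d=T\one=W\eta$. Its mean $\bar d=\langle d,\one\rangle$ is at least $\min_hW_{hh}/|\mathcal H|$. We set $\delta=d-\bar d\one$ and $L=\operatorname{diag}(d)-T$, and write
\begin{align*}
D(f)&=\langle f,Lf\rangle=\tfrac12\sum_{h,k}W_{hk}\eta_h\eta_k(f_h-f_k)^2,\\
\Var(f)&=\tfrac12\sum_{h,k}\eta_h\eta_k(f_h-f_k)^2 .
\end{align*}
The Laplacian $L$ is positive definite on $\{f:\langle f,\one\rangle=0\}$, and $L^{-1}$ denotes its inverse there.

\begin{definition}
The \emph{irregularity} of the network at $\eta>0$ is
\begin{equation}\label{eq:chi}
\chi(\eta)=\langle\delta,L^{-1}\delta\rangle/\bar d .
\end{equation}
The network is \emph{regular} at $\eta$ if $\chi(\eta)=0$, that is, if all entries of $W\eta$ are equal.
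\end{definition}

The Cauchy--Schwarz inequality for the form $D$ gives
\begin{equation}\label{eq:CS}
\langle\delta,f\rangle^2\le\bar d\,\chi\,D(f)\qquad\text{for all }f.
\end{equation}

\subsection{Evolutionary dynamics and flow process}

Individuals move from $h$ to $k$ at a rate $q_{hk}\ge0$ that does not depend on their action. In~\cite{GZT}, this rate is written as a product $\lambda_{hk}\phi_{hk}$ of a constant and an environmental function. The closed-loop system is
\begin{multline}\label{eq:closed}
\dot x_{ih}=\sum_k(q_{kh}x_{ik}-q_{hk}x_{ih})+\eta_hr_i(y)\sum_kW_{hk}x_{ik}\\
-x_{ih}\sum_{j,k}W_{hk}x_{jk}r_j(y).
\end{multline}
Summing over $i$ gives $\dot\eta_h=\sum_k(q_{kh}\eta_k-q_{hk}\eta_h)$.

A \emph{solution} is a locally absolutely continuous curve $x:[0,\infty)\to\X$ with $\eta(0)>0$ that satisfies~\eqref{eq:closed} almost everywhere, with rates that are locally integrable in time. The rates may thus depend on the state, on exogenous signals, or on further dynamic variables. A solution is \emph{interior} if $y(0)>0$.

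The loss terms in~\eqref{eq:closed} are locally integrable multiples of $x_{ih}$, so positive entries stay positive and $\eta(t)>0$. Positivity also spreads along the edges of $W$. Hence interior solutions satisfy $x(t)>0$ for all $t>0$.

Let $p_i\in\mathbb R^{\mathcal H}$ have entries $p_{ih}=x_{ih}/\eta_h$. Then $\sum_ip_i=\one$, $y_i=\langle p_i,\one\rangle$, and
\begin{align}
\dot p_i&=Mp_i+S_i,\qquad S_i=r_iTp_i-p_i\circ\sum_jr_jTp_j,\label{eq:p}\\
\dot y_i&=\sum_j\langle p_i,Tp_j\rangle(r_i-r_j),\label{eq:y}
\end{align}
where $(Mf)_h=\eta_h^{-1}\sum_kq_{kh}\eta_k(f_k-f_h)$. By~\eqref{eq:y}, $|\dot y_i|$ is at most a constant times $y_i$. Thus $y$ is Lipschitz in time, and absent actions remain absent. For any scalar $\rho$ we also have
\begin{equation}\label{eq:shift}
S_i=-\rho Lp_i+(r_i-\rho)Tp_i-p_i\circ\sum_j(r_j-\rho)Tp_j .
\end{equation}

The next condition is used only where it is stated.

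\begin{assumption}[Uniform connectivity]\label{as:gap}
There is $\sigma>0$ such that $D(f)\ge\sigma\Var(f)$ for all $f$, at every density $\eta(t)$, $t\ge0$.
\end{assumption}

If all entries of $W$ are positive, this holds for every migration process, with $\sigma=\min_{h,k}W_{hk}$. For general $W$, it holds by compactness whenever the densities are bounded away from zero.

\section{Results}\label{sec:results}

We first record the standard fact that a Markov flow decreases convex divergences. It allows us to treat all migration processes at once.

\begin{lemma}\label{lem:convex}
Let $\psi$ be convex and $C^1$ on an interval containing the values $p_{ih}(t)$. Then, almost everywhere,
\[
\frac{d}{dt}\sum_h\eta_h\psi(p_{ih})\le\sum_h\eta_h\psi'(p_{ih})S_{ih}.
\]
\end{lemma}

\begin{proof}
The left side minus the right side equals
\[
\sum_{h,k}q_{kh}\eta_k\big[\psi(p_{ih})+\psi'(p_{ih})(p_{ik}-p_{ih})-\psi(p_{ik})\big],
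\]
and each bracket is non-positive.
\end{proof}

\subsection{Local stability}

In the next theorem, only the population state must start near the ESS. The actions may initially be distributed over the communities in any way.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{as:W} hold, and let $\hat y$ be an ESS of a matrix game with any number of actions. For all $\sigma,\eta_0,\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If a solution satisfies Assumption~\ref{as:gap} with constant $\sigma$, $\min_h\eta_h(0)\ge\eta_0$, and $\|y(0)-\hat y\|<\varepsilon'$, then $\|y(t)-\hat y\|<\varepsilon$ for all $t\ge0$, and
\begin{equation}\label{eq:balance}
\lim_{t\to\infty}\big(x(t)-\hat y\,\eta(t)^\top\big)=0.
\end{equation}
In particular, $y(t)\to\hat y$.
\end{theorem}

\begin{proof}
The letters $c$ and $K$ denote positive constants that depend only on $A,\hat y,W,\sigma$ and may change from line to line. Let $\bar w=\max_{h,k}W_{hk}$. The set $\B=\{i:r_i(\hat y)=\hat r\}$ contains the support of $\hat y$. Put $f_i=p_i/y_i$, with $f_i=\one$ for absent actions, and
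\[
v_i=\Var(f_i),\qquad\omega_{ij}=\langle f_i,Tf_j\rangle=\omega_{ji}.
\]
Since $f_i\ge0$ and $\langle f_i,\one\rangle=1$, we have $0\le Tf_i\le\bar w\one$, $0\le\omega_{ij}\le\bar w$, and $v_i(0)\le1/\eta_0$.

\emph{Step 1: Best replies spread over the communities.}
The functions $y_j(r_j-\hat r)$, $j\in\A$, and $r_i-\hat r$, $i\in\B$, vanish at $\hat y$. Their absolute values are therefore at most $K\|\xi\|$. From~\eqref{eq:y} we obtain
\begin{equation}\label{eq:speed}
\|\dot y\|\le K\|\xi\|,\qquad|\dot y_i|\le K\|\xi\|y_i\quad(i\in\B).
\end{equation}
Apply Lemma~\ref{lem:convex} with $\psi(p)=p^2$, and use~\eqref{eq:shift} with $\rho=\hat r$. For $i\in\B$,
\[
\frac d{dt}\langle p_i,p_i\rangle\le-2\hat rD(p_i)+K\|\xi\|\langle p_i,p_i\rangle .
\]
For a present action, $1+v_i=\langle p_i,p_i\rangle/y_i^2$. Hence~\eqref{eq:speed} and Assumption~\ref{as:gap} give
\begin{equation}\label{eq:v}
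\dot v_i\le-2\hat r\sigma v_i+K\|\xi\|(1+v_i),\qquad i\in\B.
\end{equation}

\emph{Step 2: Decrease of $V$.}
We claim that there is $\varepsilon_0>0$ such that
\begin{equation}\label{eq:claim}
\|\xi\|\le\varepsilon_0,\quad\max_{i\in\B}v_i\le\varepsilon_0^2\quad\Longrightarrow\quad\dot V\le-c\|\xi\|^2 .
\end{equation}
Testing Assumption~\ref{as:gap} on the indicator of $h$ gives $\sum_{k\ne h}W_{hk}\eta_k\ge\sigma(1-\eta_h)$. Thus $d_h\ge d_0:=\min\{\sigma,\min_kW_{kk}\}$. Moreover,
\[
|\omega_{ij}-\langle d,f_j\rangle|\le\bar w\sqrt{v_i},\qquad|\langle d,f_j\rangle-\bar d|\le\bar w\sqrt{v_j}.
\]
Under the hypotheses of~\eqref{eq:claim} with $\varepsilon_0$ small, it follows that $\omega_{ij}\ge d_0/2$ for $i\in\B$ and all $j$. It also follows that $|\omega_{ij}-\bar d|\le2\bar w\varepsilon_0$ for $i,j\in\B$. By~\eqref{eq:y},
\begin{multline}\label{eq:split}
-\dot V=\frac12\sum_{i,j\in\B}\omega_{ij}(\hat y_iy_j-\hat y_jy_i)(r_i-r_j)\\
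+\sum_{i\in\B,\,j\notin\B}\omega_{ij}\hat y_iy_j(r_i-r_j).
\end{multline}

Let $m=\sum_{j\notin\B}y_j$. Near $\hat y$, the reward differences in the second sum are bounded below by a positive constant. That sum is therefore at least $cm$.

Let $y'$ be the restriction of $y$ to $\B$, divided by $1-m$ and extended by zero. Then $\|y-y'\|\le2m\le K\|\xi\|$. In the first sum of~\eqref{eq:split}, both factors in parentheses are $O(\|\xi\|)$. Replacing $\omega_{ij}$ by $\bar d$ thus changes this term by at most $K\varepsilon_0\|\xi\|^2$, and turns it into $\bar d(1-m)(\hat y-y')\cdot Ay$.

Since $y'$ is supported in $\B$, we have $(\hat y-y')\cdot Ay'=-(y'-\hat y)\cdot A(y'-\hat y)$. Consider the closed cone of directions that point from $\hat y$ into the face spanned by $\B$. By the ESS property, this quadratic form is positive on the nonzero vectors of the cone. By compactness, it is at least $c\|y'-\hat y\|^2$. Hence
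\[
(\hat y-y')\cdot Ay\ge c\|y'-\hat y\|^2-K\|\xi\|m.
\]
Altogether,
\[
-\dot V\ge c\big(\|y'-\hat y\|^2+m\big)-K\varepsilon_0\big(\|\xi\|^2+m\big).
\]
Since $\|\xi\|^2\le2\|y'-\hat y\|^2+8m$, the claim follows for small $\varepsilon_0$.

\emph{Step 3: Stability and convergence.}
Choose $\varepsilon_1\le\min\{\varepsilon,\varepsilon_0\}$ so small that~\eqref{eq:v} gives $\dot v_i\le-\hat r\sigma(v_i-\varepsilon_0^2/2)$ when $\|\xi\|\le\varepsilon_1$. Choose $t_0$ with $e^{-\hat r\sigma t_0}/\eta_0\le\varepsilon_0^2/2$. By~\eqref{eq:speed}, $\|\xi(t)\|\le e^{Kt_0}\varepsilon'$ on $[0,t_0]$. For small $\varepsilon'$, we therefore have $\|\xi\|<\varepsilon_1$ on $[0,t_0]$ and $V(y(t_0))<\varepsilon_1^2/2$.

From $t_0$ onward, as long as $\|\xi\|\le\varepsilon_1$, we have $v_i\le\varepsilon_0^2$ for $i\in\B$, and~\eqref{eq:claim} applies. Since $V\ge\|\xi\|^2/2$, the norm $\|\xi\|$ never reaches $\varepsilon_1$. Integrating~\eqref{eq:claim} gives $\int\|\xi\|^2dt<\infty$, and so $\xi\to0$ because $\xi$ is Lipschitz. Then~\eqref{eq:v} gives $v_i\to0$ for $i\in\B$. Finally, $\sum_h|x_{ih}-y_i\eta_h|$ is at most $\sqrt{v_i}$ for $i\in\B$, and at most $2y_i\to0$ for $i\notin\B$. This proves~\eqref{eq:balance}.
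\end{proof}

\subsection{Global convergence}

Far from the ESS, $V(y)$ need not decrease. We use instead the average of $V$ over the community compositions.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{as:W} hold, and let $\hat y$ be an interior ESS of a matrix game with any number of actions. Every interior solution with
\begin{equation}\label{eq:threshold}
\limsup_{t\to\infty}\chi(\eta(t))<4\mu(A)
\end{equation}
satisfies $y(t)\to\hat y$. If Assumption~\ref{as:gap} also holds, then so does~\eqref{eq:balance}.
\end{theorem}

\begin{proof}
The function
\[
\mathcal V=\sum_h\eta_h\sum_i\hat y_i\log(\hat y_i/p_{ih})
\]
is non-negative and finite for $t>0$. Lemma~\ref{lem:convex} with $\psi=-\log$ gives
\[
\dot{\mathcal V}\le-\sum_i\hat y_ir_i\sum_{h,k}W_{hk}\eta_h\eta_k\frac{p_{ik}}{p_{ih}}+\sum_ir_i\langle d,p_i\rangle .
\]
By symmetry of $W$ and $p_{ih}\le1$, the inner sum equals
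\[
\bar d+\frac12\sum_{h,k}W_{hk}\eta_h\eta_k\frac{(p_{ih}-p_{ik})^2}{p_{ih}p_{ik}}\ge\bar d+D(p_i).
\]
Since $\sum_i\langle\delta,p_i\rangle=0$, we also have
\[
\sum_ir_i\langle d,p_i\rangle=\bar d\,y\cdot r+\sum_i(r_i-\hat r)\langle\delta,p_i\rangle .
\]
By~\eqref{eq:CS} and completion of the square,
\[
(r_i-\hat r)\langle\delta,p_i\rangle-\hat y_ir_iD(p_i)\le\frac{\bar d\chi}{4}\,\frac{(r_i-\hat r)^2}{\hat y_ir_i}.
\]
Combining these relations with~\eqref{eq:mu} yields
\[
\dot{\mathcal V}\le-\bar d\Big(1-\frac{\chi(\eta)}{4\mu(A)}\Big)(\hat y-y)\cdot Ay .
\]
By~\eqref{eq:threshold} and the lower bound on $\bar d$, there is $c>0$ with $\dot{\mathcal V}\le-c\|\xi\|^2$ for almost all large $t$. Hence $\int\|\xi\|^2dt<\infty$ and $\xi\to0$. Under Assumption~\ref{as:gap}, inequality~\eqref{eq:v} holds with $\B=\A$, and~\eqref{eq:balance} follows as before.
\end{proof}

\subsection{Attracting periodic orbits}

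For a density vector $\eta^*>0$, let $\X^*=\{x\in\X:\eta=\eta^*\}$. State-dependent rates $q(x)$ \emph{preserve} $\eta^*$ if $\dot\eta=0$ on $\X^*$. Examples are $q=0$ and constant rates with stationary distribution $\eta^*$. We call a periodic orbit \emph{attracting} if it is exponentially orbitally stable.

\begin{theorem}\label{thm:cycle}
There is an absolute constant $c_*>0$ such that the following holds whenever $W$ satisfies Assumption~\ref{as:W}, $\eta^*>0$, and $\chi(\eta^*)>0$.
\begin{enumerate}
\item For all smooth rates $q(x)$ preserving $\eta^*$, there is a four-action matrix game for which~\eqref{eq:closed} has a periodic orbit that is attracting in $\X^*$. If the rates are constant and irreducible, the orbit is attracting in $\X$.
\item There are smooth rates $q(x)$ preserving $\eta^*$, and a three-action matrix game, for which~\eqref{eq:closed} has a periodic orbit in $\X^*$ that is attracting in $\X$.
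\end{enumerate}
In both cases, the game has an interior ESS $\hat y$ and margin $\mu(A)\ge c_*\chi(\eta^*)$. Along the orbit, $x>0$, and $y$ is nonconstant and bounded away from $\hat y$.
\end{theorem}

We first reduce the network dynamics to a perturbed replicator equation whose leading terms do not depend on the network. Write $\chi=\chi(\eta^*)$. Fix a skew-symmetric matrix $A_0$ and an interior state $\hat y$ with $A_0\hat y=0$. Fix also a number $\beta>0$, a smooth function $b:\Y\to(0,1]$, and smooth rates $q^0$ preserving $\eta^*$. For $\epsilon>0$, put $\rho=\chi/\epsilon$ and
\begin{equation}\label{eq:design}
\begin{aligned}
A&=\rho\one\one^\top+A_0-\epsilon\beta(I-\hat y\one^\top),\\
q_{hk}(x)&=q^0_{hk}(x)+\rho\big(1/b(y)-1\big)W_{hk}\eta_k^* .
\end{aligned}
\end{equation}
These rates preserve $\eta^*$ because $W$ is symmetric. Since $(\hat y-y)\cdot Ay=\epsilon\beta\|\xi\|^2$, the state $\hat y$ is an ESS, and $\hat r=\rho$. For small $\epsilon$, all entries of $A$ exceed $\rho/2$, and $\|r-\rho\one\|\le(\|A_0\|+1)\|\xi\|$. Therefore
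\begin{equation}\label{eq:margin}
\mu(A)\ge\frac{\beta\min_i\hat y_i}{2(\|A_0\|+1)^2}\,\chi .
\end{equation}
Let $\mathcal R_i(y,g)=y_i(g_i-y\cdot g)$ denote the replicator field with reward vector $g$. From now on,
\[
g=A_0y,\qquad F_i=b(y)g_i^2-\beta\xi_i .
\]

\begin{lemma}\label{lem:reduction}
Let $\mathcal K=\{V\le E_0\}$, where $E_0>0$. For small $\epsilon$, the system~\eqref{eq:closed}, \eqref{eq:design} on $\X^*$ has a locally invariant graph over $\mathcal K$ on which $p_i=y_i\one+O(\epsilon)$. In the time variable $\bar dt$, the dynamics on the graph is
\begin{equation}\label{eq:reduced}
\dot y=\mathcal R(y,g)+\epsilon\mathcal R(y,F)+O(\epsilon^2),
\end{equation}
with a right side that is $C^3$ in $(y,\epsilon)$. An attracting periodic orbit of~\eqref{eq:reduced} in the interior of $\mathcal K$ lifts to one that is attracting in $\X^*$.
\end{lemma}

\begin{proof}
On $\X^*$, the second part of $q$ contributes $-\rho(1/b-1)L$ to $M$. Put $\zeta_i=p_i-y_i\one$, so that $\langle\zeta_i,\one\rangle=0$ and $\sum_i\zeta_i=0$. Then
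\[
\langle p_i,Tp_j\rangle=\bar dy_iy_j+y_j\langle\delta,\zeta_i\rangle+y_i\langle\delta,\zeta_j\rangle+\langle\zeta_i,T\zeta_j\rangle.
\]
Using $y\cdot g=0$ and $M\one=0$ in~\eqref{eq:p}--\eqref{eq:shift}, we obtain
\begin{align*}
\dot y_i&=\bar d\,\mathcal R_i(y,g-\epsilon\beta\xi)+g_i\langle\delta,\zeta_i\rangle\\
&\quad-y_i\sum_jg_j\langle\delta,\zeta_j\rangle+O(\epsilon\|\zeta\|+\|\zeta\|^2),\\
\epsilon\dot\zeta_i&=-\frac{\chi}{b(y)}L\zeta_i+\epsilon y_ig_i\delta+O(\epsilon^2+\epsilon\|\zeta\|).
\end{align*}
Both right sides are smooth in $(y,\zeta,\epsilon)$. At $\epsilon=0$, the second vanishes on $\zeta=0$, and its Jacobian in $\zeta$ is Hurwitz.

Under these conditions, Fenichel's theorem~\cite{Fenichel} gives a locally invariant graph $\zeta=\zeta(y,\epsilon)$ over $\mathcal K$, of class $C^3$, with $\zeta(y,0)=0$. A neighborhood of the graph is foliated by exponentially contracting stable fibers, which gives the last assertion. Comparing terms of order $\epsilon$ in the second equation yields
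\[
\zeta_i=\epsilon\,\frac{b(y)}{\chi}\,y_ig_iL^{-1}\delta+O(\epsilon^2).
\]
By~\eqref{eq:chi}, $\langle\delta,\zeta_i\rangle=\epsilon\bar d\,b(y)y_ig_i+O(\epsilon^2)$. Substitution in the first equation gives~\eqref{eq:reduced}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
\emph{Step 1: An averaging criterion.}
Suppose that a region of $\Y$ is filled with closed orbits of $\dot y=\mathcal R(y,g)$, smoothly parametrized by a vector $\mathcal I$ of independent first integrals. Let $\oint$ denote integration over one period, and put
\[
\Phi(\mathcal I)=\oint\frac{\partial\mathcal I}{\partial y}\,\mathcal R(y,F)\,dt.
\]
The return map of~\eqref{eq:reduced} is $\mathcal I\mapsto\mathcal I+\epsilon\Phi(\mathcal I)+O(\epsilon^2)$, with the remainder bounded in $C^1$. By the implicit function theorem, a zero of $\Phi$ with Hurwitz Jacobian gives an attracting periodic orbit for all small $\epsilon>0$. This orbit is $O(\epsilon)$-close to the unperturbed one.

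One first integral is $V$, whose value we denote by $E$. The corresponding component of $\Phi$ is $J-\beta N$, where
\[
J=\oint b(y)\sum_i\xi_ig_i^2\,dt,\qquad N=\oint\|\xi\|^2dt>0 .
\]
Suppose that, along a family of orbits parametrized by $E$,
\begin{equation}\label{eq:sign}
J(E_1)>0>J(E_2)\quad\text{for some }0<E_1<E_2 .
\end{equation}
By Sard's theorem, $J/N$ has a regular value $\beta$ in the interval $(0,J(E_1)/N(E_1))$. At the first $E^*>E_1$ where $J/N=\beta$,
\begin{equation}\label{eq:zero}
(J-\beta N)(E^*)=0,\qquad(J-\beta N)'(E^*)<0 .
\end{equation}

\emph{Step 2: Three actions.}
Take $q^0=0$, $\hat y=\one/3$, and $A_0$ such that $g=(y_2-y_3,\,y_3-y_1,\,y_1-y_2)$. The level curves $V=E>0$ are closed orbits. At $\xi=(-2\tau,\tau,\tau)$ we have $\sum_i\xi_ig_i^2=18\tau^3$, so this function takes both signs on every level curve.

Fix $0<E_1<E_2$, and let $b:\Y\to(0,1)$ be a small positive constant plus two non-negative smooth bumps. Support the first near a point of $\{V=E_1\}$ where $\sum_i\xi_ig_i^2>0$. Support the second near a point of $\{V=E_2\}$ where this sum is negative. If the supports and then the constant are small enough, \eqref{eq:sign} holds. By~\eqref{eq:zero}, the criterion of Step~1 applies with $\mathcal I=V$.

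\emph{Step 3: Coordinates for four actions.}
Take $b=1$ and let $q^0$ be the given rates. Set $A_0=YX^\top-XY^\top$, where
\[
X=\tfrac1{10}(9,9,-1,-1)^\top,\qquad Y=(3,-3,1,-1)^\top,
\]
and let $\hat y=(1,1,9,9)^\top/20$. Both $X$ and $Y$ are orthogonal to $\hat y$. With $s=y_1+y_2$, the functions
\[
\ell=\log\frac s{1-s},\quad\theta=\frac12\log\frac{y_3}{y_4},\quad z=\frac16\log\frac{y_1}{y_2}-\theta
\]
are global coordinates on the interior of $\Y$. Put $a_1=3\tanh(3\theta+3z)$ and $a_2=\tanh\theta$, so that $y_1-y_2=sa_1/3$ and $y_3-y_4=(1-s)a_2$. Then $g=uY-PX$, where
\[
u=X\cdot y=s-\tfrac1{10},\qquad P=Y\cdot y=sa_1+(1-s)a_2 .
\]
In these coordinates,
\[
V=\frac1{10}\log\frac1{10s}+\frac9{10}\log\frac9{10(1-s)}+U(\theta,z),
\]
where $U=U_1(\theta+z)+U_2(\theta)$ and
\[
U_1(\theta)=\tfrac1{10}\log\cosh3\theta,\qquad U_2(\theta)=\tfrac9{10}\log\cosh\theta.
\]
Thus $U_\theta=(a_1+9a_2)/10$ and $U_z=a_1/10$. The unperturbed equation $\dot y_i=y_ig_i$ gives $\dot s=s(ua_1-\frac9{10}P)=-s(1-s)U_\theta$. It therefore reads
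\begin{equation}\label{eq:ham}
\dot\ell=-U_\theta=-V_\theta,\qquad\dot\theta=u=V_\ell,\qquad\dot z=0 .
\end{equation}
For fixed $z$, the function $V$ is strictly convex and proper in $(\ell,\theta)$. Its nondegenerate level curves are hence closed orbits, and we take $\mathcal I=(V,z)$. Because~\eqref{eq:ham} is Hamiltonian, the coarea formula gives
\begin{equation}\label{eq:coarea}
\iint f\,\psi(V)\,d\ell\,d\theta=\int\psi(E)\Big(\oint f\,dt\Big)dE
\end{equation}
whenever the left side converges absolutely. On the plane $z=0$, the orbits correspond to all $E>0$.

\emph{Step 4: Condition~\eqref{eq:sign} holds on $z=0$.}
We have $\sum_iy_ig_i^2=\dot y\cdot g=u\dot P-P\dot u$ and $\sum_i\hat y_ig_i^2=\frac95u^2+\frac9{100}P^2$. Integration by parts gives $J=\oint G\,dt$, with
\[
G=2s(1-s)PU_\theta-\tfrac95u^2-\tfrac9{100}P^2 .
\]
On a convex orbit, $\oint|\dot s|\,dt\le2$. Since $|P|\le3$, the first term of $G$ contributes at most $12$. On the other hand,
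\[
\oint u^2dt=\oint u\,d\theta=\iint_{V\le E}ds\,d\theta\to\infty\quad(E\to\infty).
\]
Thus $J(E)\to-\infty$, and it remains to show that $J$ is positive somewhere.

Let $\E$ be expectation under the probability measure proportional to $e^{-nV}d\ell\,d\theta$. By~\eqref{eq:coarea}, it suffices to show that $\E G>0$ for some $n>0$. Under this measure, $s$ and $\theta$ are independent. The variable $s$ has the Beta$(n/10,9n/10)$ law, and $\theta$ has density proportional to $e^{-nU}$. With $\gamma=9/100$, the Beta moments are
\begin{gather*}
\E u=0,\qquad\E u^2=\frac\gamma{n+1},\qquad\E[s(1-s)]=\frac{\gamma n}{n+1},\\
\E[s(1-s)u]=\frac{\gamma n}{n+1}\cdot\frac4{5(n+2)}.
\end{gather*}
Write $P=U_\theta+u\Delta$, where $\Delta=a_1-a_2$. Integration by parts in $\theta$ gives $n\E U_\theta^2=\E U_{\theta\theta}$. Hence
\begin{multline}\label{eq:EG}
\frac{n+1}\gamma\,\E G=\E U_{\theta\theta}-\frac95-\E U_\theta^2\\
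+\frac{8n}{5(n+2)}\E[U_\theta\Delta]-\gamma\,\E\Delta^2 .
\end{multline}
Near $\theta=0$, we have $U_\theta=\frac95\theta-3\theta^3+O(\theta^5)$ and $\Delta=8\theta+O(\theta^3)$. Laplace's method gives $\E\theta^2=5/(9n)+O(n^{-2})$ and $\E\theta^4=O(n^{-2})$. The right side of~\eqref{eq:EG} is therefore, up to $O(n^{-2})$,
\[
\Big(-9-\frac{81}{25}+\frac{576}{25}-\frac{144}{25}\Big)\frac5{9n}=\frac{14}{5n}.
\]
So $\E G>0$ for large $n$. This proves~\eqref{eq:sign}, and we fix $\beta$ and $E^*$ as in~\eqref{eq:zero}.

\emph{Step 5: Stability across $z=0$.}
The second component $\Phi_2$ is the integral over one period of
\[
\frac{F_1-F_2}6-\frac{F_3-F_4}2=-2uP-\beta\Big(\frac{sa_1}{18}-\frac{(1-s)a_2}2\Big).
\]
Substitute $a_2=(10U_\theta-a_1)/9$. Every term of the form $f(s)U_\theta=-f(s)\dot\ell$ integrates to zero, which leaves
\[
\Phi_2(E,z)=-\oint w(s)U_z\,dt,\quad w(s)=\tfrac{200}9u^2+\tfrac59\beta>0 .
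\]
On $z=0$, the function $V$ is even in $\theta$ and $U_z$ is odd. Hence $\Phi_2(E,0)=0$ for all $E>0$.

Let $R=U_1'/(U_1'+U_2')$. This function of $\theta$ is smooth, since the denominator has only a simple zero at $\theta=0$, where the numerator also vanishes. Let $\psi$ be smooth with compact support in $(0,\infty)$. At $z=0$ we have $(U_1')^2\psi'(V)=RU_1'\,\partial_\theta[\psi(V)]$, so integration by parts gives
\begin{align*}
&\frac{\partial}{\partial z}\iint wU_z\psi(V)\,d\ell\,d\theta\\
&\quad=\iint w\big[U_1''-(RU_1')'\big]\psi(V)\,d\ell\,d\theta\\
&\quad=\iint w\big[(1-R)^2U_1''+R^2U_2''\big]\psi(V)\,d\ell\,d\theta .
\end{align*}
As $\psi$ is arbitrary, \eqref{eq:coarea} implies
\[
\partial_z\Phi_2(E,0)=-\oint w\big[(1-R)^2U_1''+R^2U_2''\big]dt<0 .
\]
Thus $(E^*,0)$ is a zero of $\Phi$ whose Jacobian is triangular with negative diagonal. The criterion of Step~1 applies.

\emph{Step 6: Return to the network.}
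In both constructions, Lemma~\ref{lem:reduction} with $E_0>E^*$ gives a periodic orbit that is attracting in $\X^*$, for all small $\epsilon$. Along it, $V(y)=E^*+O(\epsilon)$ and $p_i=y_i\one+O(\epsilon)$. Hence $x>0$ and $y$ stays away from $\hat y$. The data $A_0,\hat y,\beta$ do not depend on the network, so~\eqref{eq:margin} supplies an absolute constant $c_*$.

In part~2, and in part~1 with constant irreducible rates, the densities obey $\dot\eta=\varphi(y)Q^\top\eta$. Here $\varphi>0$, and $Q$ is a constant irreducible Markov generator with $Q^\top\eta^*=0$. The linearization along the orbit is then block triangular, and its block in $\eta-\eta^*$ is exponentially stable. The orbit is therefore attracting in $\X$.
\end{proof}

Say that \emph{global convergence holds} for a class of solutions if, in every matrix game with an interior ESS, the population state of every interior solution in that class converges to the ESS.

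\begin{corollary}\label{cor:iff}
Let Assumption~\ref{as:W} hold.
\begin{enumerate}
\item Fix $\eta^*>0$ and smooth rates preserving it. Global convergence holds on $\X^*$ if and only if the network is regular at $\eta^*$.
\item Global convergence holds for all rates and all positive initial densities if and only if all entries of $W$ are equal. Otherwise it fails already with three actions.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:global} with $\chi=0$. Necessity in part~1 is part~1 of Theorem~\ref{thm:cycle}. If $W\eta$ is a multiple of $\one$ for all $\eta>0$, then every column of $W$ is constant, and symmetry makes all entries equal. Otherwise $\chi(\eta^*)>0$ for some $\eta^*>0$, and part~2 of Theorem~\ref{thm:cycle} applies.
\end{proof}

\begin{remark}
At every irregular density, Theorem~\ref{thm:global} becomes false if the constant $4$ in~\eqref{eq:threshold} is replaced by a number larger than $1/c_*$. This is the sense in which the criterion is optimal. It is not necessary for each individual game: the two-action result of~\cite{GZT} involves no threshold. That result is also stated without Assumption~\ref{as:gap}.
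\end{remark}

\begin{remark}
Adding a constant $C>0$ to all rewards leaves the ESS unchanged, while~\eqref{eq:mu} gives $\mu(A+C\one\one^\top)\ge C\alpha\min_i\hat y_i/\|A\|^2$. A large $C$ therefore restores convergence in the examples of Theorem~\ref{thm:cycle}. On an irregular network, the choice of the constant that makes rewards positive can thus change the long-run behavior.
\end{remark}

\section{Case Studies}\label{sec:cases}

\subsection{Convergent densities}

Let $W=w_0\one\one^\top+\operatorname{diag}(w_h)$, with $w_0>0$ and $w_h>0$. This describes uniform mixing with additional contacts inside each community. The degrees are $d_h=w_0+w_h\eta_h$, so the only regular density is $\eta_h\propto1/w_h$.

If migration drives the densities to this vector, then $\chi(\eta(t))\to0$. Theorem~\ref{thm:global} then gives~\eqref{eq:balance} for all interior solutions of every matrix game with an interior ESS. If instead the rates are constant and irreducible with any other stationary distribution, some four-action game has an attracting periodic orbit. By Theorem~\ref{thm:local}, this orbit coexists with a locally stable interior ESS.

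\subsection{Seasonal migration}

For two communities, \eqref{eq:chi} reduces to
\[
\chi(\eta)=\frac{\eta_1\eta_2(d_1-d_2)^2}{W_{12}\,\bar d}.
\]
The seasonal example of~\cite{GZT} has $W_{11}=0.7$ and $W_{12}=W_{22}=0.3$. Since $\eta_1^3\eta_2\le27/256$,
\[
0<\chi(\eta)=\frac{16\eta_1^3\eta_2}{9+12\eta_1^2}\le\frac3{16}.
\]
Theorem~\ref{thm:cycle} thus applies at every positive density of this network. Nevertheless, convergence can be certified for specific cyclic games. Consider the rock--paper--scissors game
\[
A=\begin{bmatrix}3&2&5\\5&3&2\\2&5&3\end{bmatrix},\qquad\hat y=\one/3 .
\]
Here $-\xi\cdot A\xi=\|\xi\|^2/2$, $\|A\xi\|^2=7\|\xi\|^2$, and $r_i\ge2$. Hence $4\mu(A)\ge4/21>3/16$. Since $W>0$, Theorem~\ref{thm:global} gives~\eqref{eq:balance} for all interior solutions, under seasonal or any other migration.

\section{Conclusion}\label{sec:conclusion}

For matrix games on undirected dynamic community networks, local stability of an ESS extends to any number of actions under uniform connectivity. Global attraction of an interior ESS depends on the degrees. It is guaranteed by $\limsup\chi<4\mu$, and at stationary densities it holds for all games exactly when the network is regular.

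Three questions remain. Our three-action orbit uses environmental feedback, and we have not determined which networks admit such an orbit without migration. We have also not found the best constant in~\eqref{eq:threshold}. Finally, our proofs place no symmetry requirement on the movement rates but do use the symmetry of $W$, so directed interactions call for other arguments.

\end{document}
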